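# Complexity of Local Minimization in Bilevel Programs with a Quadratic Lower Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel programs with $n$ upper variables, a differentiable strongly convex upper level function, and a strictly convex quadratic lower level problem with $l$ linear inequality constraints. The feasible set is a union of $2^l$ polyhedral pieces. Suppose that the program is nondegenerate and that the active lower level constraints are linearly independent. When the upper level function is given by an oracle that evaluates it or minimizes it over one piece, we determine the number of calls needed to find an exact local minimum, up to factors polynomial in $l$. With randomization, this number is $2^{l/2}$ for every $n\ge2$. Without randomization, it is $2^{l/2}$ for $n=2$ and $2^l$ for $n\ge3$. For $n=1$, $O(l)$ calls suffice, while a global minimum already costs $2^l$. The lower bounds are unconditional and use nonquadratic upper level functions. For a quadratic upper level function, under the same assumptions and given a feasible point, a local minimum is found in expected time $2^{l/2}$ times a polynomial, and the problem is PLS-complete even for $n=2$.

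**Key Words.** Bilevel programming, local optimization, oracle complexity, randomized algorithms, PLS-completeness.

## 1. Introduction

The bilevel programs considered here have the form

$$\min_{x,y}\ F(x,y),\qquad \text{s.t.}\quad A_0x+B_0y\le b_0,$$

where $y$ is required to solve

$$\min_y\ f(x,y),\qquad \text{s.t.}\quad Ax+By\le b.$$

The upper variable is $x\in\mathbb R^n$, the lower variable is $y\in\mathbb R^m$, and $b\in\mathbb R^l$. The function $F$ is differentiable and strongly convex, and $f$ is quadratic and strictly convex in $y$.

Each choice of active lower level constraints defines a polyhedral piece of the feasible set. A global minimum is therefore obtained by solving $2^l$ convex programs, and branch-and-bound methods (Ref. 1) organize this enumeration. Descent methods settle for a local minimum in the hope of avoiding it. Vicente, Savard, and Júdice (Ref. 2) proposed a pivoting method and a steepest descent method, under nondegeneracy and linear independence assumptions. They left degeneracy, and upper level constraints involving $y$, for later work. Subsequent algorithms include the pivoting method of Ref. 3 and the randomized branch methods of Ref. 4. We know of no worst-case bound for such methods that improves on enumeration.

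On the negative side, checking local optimality in linear bilevel programming is NP-hard (Ref. 2), and so is finding a point near a local minimum (Ref. 5). These results do not cover programs that satisfy the assumptions just mentioned, for which local optimality is easy to check. Sugishita and Carvalho (Ref. 6) showed that, with one upper variable, the linear problem remains NP-hard but a local minimum can be found in polynomial time.

In this paper, we ask how much can be saved by seeking only a local minimum. We call a program regular if it is nondegenerate and its active lower level constraints are linearly independent. We count calls to an oracle that either evaluates $F$ and its derivatives or minimizes $F$ over one piece. Table 1 gives the answer.

**Table 1.** Worst-case number of oracle calls for an exact minimum of a regular program, up to factors polynomial in $l$.

| | $n=1$ | $n=2$ | $n\ge3$ |
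|---|---|---|---|
| Local minimum, randomized | $O(l)$ | $2^{l/2}$ | $2^{l/2}$ |
| Local minimum, deterministic | $O(l)$ | $2^{l/2}$ | $2^l$ |
| Global minimum, either kind | $2^l$ | $2^l$ | $2^l$ |

In this model, for $n\ge2$, a local minimum costs the square root of enumeration. From three upper variables on, the saving is available only to randomized algorithms. The randomized upper bound also holds without regularity. The lower bounds rest on no complexity hypothesis, but they use smooth functions $F$ that are neither quadratic nor of bounded condition number.

For regular programs with quadratic $F$ and a known feasible point, the randomized algorithm runs in expected time $2^{l/2}$ times a polynomial. We prove that this problem is complete for the local search class PLS (Ref. 7), even with two upper variables and Hessians arbitrarily close to the identity. The hardness also holds for linear bilevel programs with two upper variables and a nondegenerate constraint polyhedron.

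Several ingredients are borrowed. Sampling before descending is due to Aldous (Ref. 8). The separator method and the deterministic adversary for local search on graphs are due to Llewellyn, Tovey, and Trick (Ref. 9). Nearly tight randomized bounds in the plane appear in Refs. 10 and 11; our version follows Ref. 11 in using an unpredictable walk (Ref. 12). Exponentially long parametric paths go back to Murty (Ref. 13), and our example with three variables is an analogue of the neighborly cubical polytopes (Ref. 14). The simulation of circuits with gate errors by geometrically scaled quadratic programs is used in Ref. 15. PLS-completeness for stationary points of general smooth functions of two variables is proved in Ref. 16. What is new is the equivalence between bilevel descent and search on the graph of pieces, the programs that realize the extremal graphs, the accounting for degenerate points, and the reduction in Section 6.

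Section 2 contains definitions and basic properties. The algorithms are given in Sections 3 and 4, and the matching lower bounds in Section 5. Section 6 treats PLS-completeness, and Section 7 lists what remains open.

## 2. Problem Statement and Basic Properties

We write the problem as

$$
\begin{aligned}
\text{(BP)}\quad \min_{x,y}\ \ &F(x,y),\\
\text{s.t.}\ \ &A_0x+B_0y\le b_0,\\
&y\in\operatorname{argmin}\{\tfrac12y^TQy+y^TSx+d^Ty:\ Ax+By\le b\},
\end{aligned}
$$

where $Q$ is symmetric positive definite and $F$ is differentiable and strongly convex on $\mathbb R^{n+m}$. Sign constraints of the lower level problem are counted among the $l$ rows of $Ax+By\le b$.

The feasible set is called the induced region, and we assume that it is nonempty. A point $u=(x,y)$ belongs to it if and only if it extends to a vector $z=(x,y,\alpha,\gamma,\sigma)$ such that

$$Qy+Sx+d+B^T\gamma=0,\qquad Ax+By+\alpha=b,\qquad A_0x+B_0y+\sigma=b_0, \tag{1}$$

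$$\alpha,\gamma,\sigma\ge0,\qquad \alpha^T\gamma=0. \tag{2}$$

**Definition 2.1.** For $I\subseteq\{1,\dots,l\}$, the piece $P_I$ is the set of points $u$ that extend to a solution of (1)–(2) with $\alpha_i=0$ for $i\in I$ and $\gamma_i=0$ for $i\notin I$. Its projection $X_I$ on the $x$ space is called a cell. The piece problem is to minimize $F$ over $P_I$. Its value is $v(I)$ and its solution is $u_I$, with $v(I)=+\infty$ if $P_I$ is empty.

**Lemma 2.1.** A feasible point $u$ is a local minimum if and only if $v(I)=F(u)$ whenever $u\in P_I$.

**Proof.** The pieces are finitely many closed polyhedra, so only those containing $u$ meet a small neighborhood of $u$. On each of them, local and global minimality coincide by convexity. □

**Definition 2.2.** Problem BP is regular if the following conditions hold at every solution of (1)–(2):

(R1) the rows of $B$ with $\alpha_i=0$ are linearly independent;

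(R2) the equations (1), together with the equations $z_j=0$ for the vanishing components of $(\alpha,\gamma,\sigma)$, are linearly independent.

These are global forms of the linear independence and nondegeneracy assumptions of Ref. 2. They do not involve $F$.

**Definition 2.3.** The piece graph $\Gamma$ has vertex set $V=\{I:P_I\ne\varnothing\}$. Two vertices $I,J$ are adjacent if they differ in one index and $P_I\cap P_J\ne\varnothing$. A vertex is a local minimum of a function on $V$ if no neighbor has a smaller value.

Part (ii) of the next theorem is essentially Theorem 2.1 of Ref. 2, stated for pieces.

**Theorem 2.1.** Let problem BP be regular.

(i) Every $x$ lies in at most $2^n$ cells. For each vertex $I$, there is a point $c_I$ that lies in $X_I$ only. For each edge $\{I,J\}$, there is a point $c_{IJ}$ that lies in $X_I$ and $X_J$ only.

(ii) If $I$ is a local minimum of $v$ on $\Gamma$, then $u_I$ is a local minimum of problem BP.

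(iii) The graph $\Gamma$ is a disjoint union of paths if $n=1$, and is planar if $n=2$.

**Proof.** By strict convexity and (R1), $x$ determines the solution $z$ of (1)–(2). The equations (1) define an affine space of dimension $n+l$, parametrized by $(x,\gamma)$. By (R2), for each vanishing component $z_j$ of $(\alpha,\gamma,\sigma)$, this space has a direction $q^j$ that increases $z_j$ at unit rate and keeps the other vanishing components at zero.

(i) By (R2), at most $n+l$ components of $(\alpha,\gamma,\sigma)$ vanish. Hence at most $n$ indices satisfy $\alpha_i=\gamma_i=0$, and the sets $I$ with $x\in X_I$ differ only in these indices.

Start from a point of $P_I$ and take a short step along a suitable sum of the $q^j$. We reach a solution at which only the $l$ variables prescribed by $I$ vanish, and this gives $c_I$. Starting from $P_I\cap P_J$ and keeping the $l+1$ variables prescribed by $I$ or $J$ at zero gives $c_{IJ}$.

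(ii) Suppose that $u=u_I$ is not a local minimum. Then some piece $P_K$ contains $u$ and a point $u'$ with $\nabla F(u)^T(u'-u)<0$. The corresponding vectors satisfy

$$z'-z=q^0+\sum_j z'_jq^j,$$

where $j$ runs over the vanishing components of $(\alpha,\gamma,\sigma)$ at $z$, and $q^0$ keeps all of them at zero. One of the terms on the right is a descent direction.

If $z'_j>0$ and this variable is $\alpha_i$ or $\gamma_i$, then $K$ sets its complementary variable to zero, so both vanish at $z$. Therefore a short step along the descent term stays in $P_I$, or in a piece $P_J\ni u$ with $J$ adjacent to $I$. The first case contradicts $u=u_I$, and the second gives $v(J)<v(I)$.

(iii) The vectors $z$ over $P_I$ form a polyhedron of dimension $n$. Its relative interior consists of the points at which only the $l$ prescribed variables vanish. Since $z\mapsto x$ is injective, $X_I$ has dimension $n$, its interior contains $c_I$, and its interior meets no other cell.

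Draw each edge as the union of the segments $[c_I,c_{IJ}]$ and $[c_{IJ},c_J]$. The points $c_{IJ}$ are distinct boundary points of convex cells, so this embeds $\Gamma$ in $\mathbb R^n$. □

**Definition 2.4.** An oracle algorithm knows all the data except $F$. In one call, it either names a point of $\mathbb R^{n+m}$ and receives the value and all existing derivatives of $F$ there, or names $I\in V$ and receives $u_I$ and $v(I)$. All other computation is free. A randomized algorithm must be correct with probability at least $2/3$.

## 3. Randomized Descent Algorithm

Let a set $I_0$ with $P_{I_0}\ne\varnothing$ be known. If $B_0=0$, one is found in polynomial time by choosing a point that satisfies the linear constraints and solving the lower level problem at its $x$. The algorithm has two steps.

**Step 1.** Draw $s=\lceil2^{l/2}\rceil$ subsets of $\{1,\dots,l\}$, independently and uniformly. Solve the piece problems for these sets and for $I_0$. Let $I$ have the least value, and set $u=u_I$.

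**Step 2.** Solve, without repetition, the piece problems of the sets $J$ with $u\in P_J$. As soon as $v(J)<F(u)$, set $u=u_J$ and begin a new pass through Step 2. If no such $J$ exists, stop.

A point may lie in exponentially many pieces. The next theorem shows that this matters only once.

**Theorem 3.1.** The algorithm stops at a local minimum of problem BP, whether or not the problem is regular. Apart from the first pass through Step 2, the expected number of piece problems solved is at most $3\cdot2^{l/2}+2$. The first pass can be carried out with two oracle calls. For a regular problem, it can also be replaced by at most $l$ piece problems.

**Proof.** The values of the iterates $u^0,u^1,\dots$ decrease strictly and belong to a finite set. The last iterate is a local minimum by Lemma 2.1.

Let $R$ be the number of sets $J$ with $v(J)<F(u^0)$, and order all $2^l$ sets by value. If $R\ge r$, none of the first $r$ sets was drawn. Hence

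$$\mathbb E R\le\sum_{r=1}^{2^l}(1-r2^{-l})^s\le\frac{2^l}{s+1}\le2^{l/2}.$$

A set $J$ examined at $u^t$, with $t\ge1$, satisfies $v(J)\le F(u^t)<F(u^0)$, so it is one of these $R$ sets. If the examination fails, then $v(J)=F(u^t)$. If it succeeds, then $v(J)=F(u^{t+1})$. Each equality holds for at most one $t$. Thus all passes after the first solve at most $2R$ piece problems in total. Step 1 solves $s+1$.

For the first pass, note that a piece $P_J\ni u^0$ has $v(J)<F(u^0)$ exactly when $\nabla F(u^0)^T(u'-u^0)<0$ for some $u'\in P_J$. One gradient call therefore identifies an improving piece, if there is one, and a second call solves it. In the regular case, Theorem 2.1(ii) allows us to examine only the neighbors of $I$ instead. □

By Markov's inequality, stopping after three times the expected number of calls gives an algorithm in the sense of Definition 2.4.

**Corollary 3.1.** Suppose that problem BP is regular, $F$ is quadratic, the data are rational, and a feasible point is given. Then an exact local minimum can be found in expected time $2^{l/2}$ times a polynomial in the input length.

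**Proof.** Each piece problem is a convex quadratic program, which can be solved exactly in polynomial time (Ref. 17). The pieces through $u$ are listed by distributing the indices with $\alpha_i=\gamma_i=0$ in all possible ways. □

Without regularity, the same time bound holds apart from the first pass. Indeed, the sets $J$ with $u\in P_J$ form an upward closed family of subsets of the active set, and membership is a linear feasibility problem. Backtracking therefore lists them with polynomial delay. The first pass is cheap in oracle calls, but our implementation of it may solve up to $2^l$ linear programs.

## 4. Deterministic Algorithms for One or Two Upper Variables

We use the planar separator theorem (Ref. 18): a planar graph on $k$ vertices has a set of at most $\sqrt{8k}$ vertices whose removal leaves components with at most $2k/3$ vertices each.

**Theorem 4.1.** A local minimum of a regular problem can be found deterministically with $O(l)$ oracle calls if $n=1$, and with $O(2^{l/2})$ oracle calls if $n=2$.

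**Proof.** By Theorem 2.1(ii), it suffices to find a local minimum of $v$ on $\Gamma$.

If $n=1$, choose a component of $\Gamma$, which is a path. Compare the endpoints of a middle edge and keep the half containing the better one. Each end of the retained path is no worse than its outer neighbor. After at most $l$ rounds, a local minimum remains.

If $n=2$, we follow Ref. 9. Maintain a set $U\subseteq V$ and a vertex $I\in U$ that is no worse than any vertex outside $U$ adjacent to $U$. Initially $U=V$. Evaluate $v$ on a separator of the graph induced by $U$, and let the best of these vertices replace $I$ if it is better. Then evaluate the neighbors of $I$. If none is better, stop; otherwise, replace $I$ by a better neighbor.

The new $I$ is strictly better than all vertices of the separator and all outer neighbors of $U$. Hence it lies in a component of $U$ minus the separator, which becomes the new $U$. Each round shrinks $U$ by a factor of at least $3/2$. The total number of calls is $O(2^{l/2}+l^2)=O(2^{l/2})$. □

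## 5. The Oracle Bounds Are Optimal up to Polynomial Factors

We call a program standard if $m=l$, its lower level constraints are $y\ge0$, and it has no upper level constraints. In that case, (R1) holds and

$$\alpha=y,\qquad \gamma=Qy+Sx+d,\qquad y=(y-\gamma)^+.$$

The cells cover $\mathbb R^n$ and are determined by the signs of $y-\gamma$. We write $\mathrm{Id}$ for the identity matrix and $\mathbf 1$ for the vector of ones.

**5.1. Programs with Prescribed Piece Graphs.** A triangular system is a recursion

$$w=r(x)+Ww^+, \tag{3}$$

where $r:\mathbb R^n\to\mathbb R^l$ is affine and $W$ is strictly lower triangular. Since $|a|=2a^+-a$, any recursion in which $w_j$ is affine in $x$ and in the earlier $w_i$ and $|w_i|$ can be written in this form.

Let $\omega\ge1$ bound the absolute row and column sums of $W$, and put $\Omega=(2\omega)^l$. By forward substitution, the solution of (3) is $\Omega$-Lipschitz as a function of the vector $r$, in the maximum norm, and vanishes for $r=0$.

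**Lemma 5.1.** Let a triangular system, a full-dimensional compact box in $\mathbb R^n$, and $0<\delta\le1/3$ be given. There are a standard program with $\|Q-\mathrm{Id}\|_\infty\le\delta$ and a diagonal matrix $\Theta$, with diagonal entries in $(0,1]$, such that $\tilde w=\Theta^{-1}(y-\gamma)$ satisfies

$$\tilde w=r(x)+e(x)+W\tilde w^+. \tag{4}$$

On the box, each $e_j$ has absolute value and Lipschitz constant at most $\delta$; in particular, $\|\tilde w-w\|_\infty\le\Omega\delta$ there. The program is regular, and remains so if $x$ is constrained to the box. For rational data, it can be constructed in polynomial time.

**Proof.** For small $\theta>0$ and small $\xi\in\mathbb R^l$, set

$$\Theta=\operatorname{diag}(\theta,\dots,\theta^l),\qquad Q=\mathrm{Id}-\Theta W\Theta^{-1}-\Theta^{-1}W^T\Theta,$$

$$Sx+d=-\Theta(r(x)+\xi).$$

Then $Q$ is symmetric and $\|Q-\mathrm{Id}\|_\infty\le2\omega\theta$. The identity $y-\gamma=-(Sx+d)+(\mathrm{Id}-Q)y$ gives (4) with

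$$e(x)=\xi+\Theta^{-2}W^T\Theta^2\tilde w^+,\qquad \|\Theta^{-2}W^T\Theta^2\|_\infty\le\omega\theta^2.$$

If $2\Omega\omega\theta^2\le1$, the Lipschitz property of (3) yields

$$\|\tilde w(x)\|_\infty\le2\Omega\|r(x)+\xi\|_\infty,\qquad \|\tilde w(x)-\tilde w(x')\|_\infty\le2\Omega\|r(x)-r(x')\|_\infty.$$

Thus the bounds on $Q$ and $e$ hold for some $\theta$ of polynomial length and all $\|\xi\|_\infty\le\delta/2$.

Condition (R2) fails only if the columns of $[S,Q,-\mathrm{Id}]$ belonging to the variables that are not at a bound fail to span $\mathbb R^l$. Since $Sx+Qy-\gamma=-d$, this places $\xi$ in one of finitely many hyperplanes. Take $\xi=(t,t^2,\dots,t^l)$. Each hyperplane then gives a nonzero polynomial in $t$, so every sufficiently small $t>0$ avoids them all. For rational data, the coefficients have polynomial length, and the usual bound on nonzero roots shows that a $t$ of polynomial length suffices. □

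**Lemma 5.2.** There are regular standard programs with $\|Q-\mathrm{Id}\|_\infty\le1/3$ whose piece graphs are:

(i) a path with $2^l$ vertices, for $n=1$;

(ii) a grid with sides $2^{\lfloor l/2\rfloor}$ and $2^{\lceil l/2\rceil}$, for $n=2$ and $l\ge2$;

(iii) the whole graph of the $l$-dimensional cube, for $n=3$ and $l\ge4$.

**Proof.** (i) Take $w_1=x$ and $w_{j+1}=2|w_j|-1$. Given $s\in\{-1,1\}^l$, the backward recursion

$$w_l=s_l/2,\qquad w_j=s_j(1+w_{j+1})/2$$

produces a solution with the strict signs $s$. Apply Lemma 5.1 with a box containing these $2^l$ values of $x$ and with small $\delta$. All $2^l$ cells are then nonempty. They cover the line, and two cells that meet are adjacent because at most one index has $\alpha_i=\gamma_i=0$. So $\Gamma$ is connected, and it is a path by Theorem 2.1(iii).

(ii) Take the direct product of two programs from (i).

(iii) Let $\{t\in\mathbb R^2:a_j(t)\ge0,\ j=1,\dots,l-1\}$ be a convex polygon with $l-1$ edges, in affine coordinates for which $a_1(t)=t_1$ and $a_2(t)=t_2$. For $\varepsilon>0$, consider the triangular system

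$$w_j=x_j\quad(j=1,2,3),\qquad w_{j+1}=\frac{|w_j|-a_j(|w_1|,|w_2|)}{\varepsilon}\quad(3\le j<l).$$

Put $\varepsilon_1=\varepsilon_2=0$ and $\varepsilon_j=\varepsilon$ for $j\ge3$. A vector $w$ solves the system, with $x=(w_1,w_2,w_3)$, if and only if for some $t$

$$|w_j|=a_j(t)+\varepsilon_jw_{j+1},\qquad j=1,\dots,l-1. \tag{5}$$

Fix a sign vector $s$ and an index $i$. We construct a curve of solutions along which $w_i$ runs through an interval $[-\rho,\rho]$, while every other $w_j$ keeps the strict sign $s_j$. Given $t$ and $w_i$, define the other components backward by

$$w_l=s_l\quad(\text{if }i\ne l),\qquad w_j=s_j\big(a_j(t)+\varepsilon_jw_{j+1}\big)\quad(j<l,\ j\ne i).$$

For bounded $t$ and $w_i$, these components remain bounded as $\varepsilon\to0$.

If $i=l$, take $\rho=1$ and let $t$ be a fixed interior point of the polygon. If $i<l$, choose a short segment crossing the $i$th edge at its midpoint, on which all other $a_j$ are positive and $a_i$ ranges over some interval $[-2\rho,2\rho]$. The component $w_{i+1}$ is affine in $t$ and does not depend on $w_i$. Hence, for small $\varepsilon$, the equation

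$$a_i(t)+\varepsilon_iw_{i+1}=|w_i|$$

has a unique solution $t$ on the segment, and this solution is continuous in $w_i\in[-\rho,\rho]$.

In both cases, the right-hand sides of (5) with $j\ne i$ are positive for small $\varepsilon$. So (5) holds, with the required signs.

Choose one $\varepsilon$ for all pairs $(s,i)$, and apply Lemma 5.1 with a box containing all the curves. For small $\delta$, the component $\tilde w_i$ changes sign along the curve of $(s,i)$, while the other components keep their signs. At some point $\tilde w_i=0$, and this point lies in both cells of the corresponding edge of the cube. □

**5.2. Realizing Arbitrary Piece Values.** We now show that convexity of $F$ places no restriction on the order of the piece values in these programs, and that a call reveals only a few of them. Let $y(x)$ be the lower level solution.

**Lemma 5.3.** Consider a standard program with $\|Q-\mathrm{Id}\|_\infty\le1/3$, and put $\pi(x)=\mathbf 1^Ty(x)$. For each $I\in V$, there is an affine function $\ell_I\le\pi$, with equality exactly on $X_I$. In particular, $\pi=\max_I\ell_I$ is convex.

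**Proof.** Let $J$ be the complement of $I$. Define $\lambda$ by $\lambda_J=Q_{JJ}^{-1}\mathbf 1$ and $\lambda_I=0$. The Neumann series gives $1/2\le\lambda_i\le3/2$ for $i\in J$. Hence $(Q\lambda)_i\le1/2$ for $i\in I$. Put

$$\ell_I(x)=-\lambda^T(Sx+d)=\lambda^T(Qy-\gamma).$$

Then

$$\pi(x)-\ell_I(x)=\sum_{i\in I}\big(1-(Q\lambda)_i\big)y_i+\sum_{i\in J}\lambda_i\gamma_i.$$

All coefficients on the right are positive, and the claim follows. □

**Theorem 5.1.** Consider a regular standard program with $\|Q-\mathrm{Id}\|_\infty\le1/3$. Let $\Delta$ be the maximum degree of $\Gamma$, and let $K$ be a positive integer. To every $h:V\to\{-K,\dots,K\}$ one can assign a strongly convex $C^\infty$ function $F$ such that:

(i) $v(I)=\eta h(I)+\eta_0$ for all $I\in V$, where $\eta>0$ and $\eta_0$ do not depend on $h$;

(ii) every local minimum of the program has $x=c_I$, where $I$ is a local minimum of $h$ on $\Gamma$;

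(iii) every oracle call can be answered after reading at most $2^n(\Delta+1)$ values of $h$.

**Proof.** Fix an order on $V$. If $I$ is a local minimum of $h$, put $p_I=c_I$. Otherwise, put $p_I=c_{IJ}$, where $J$ is the first neighbor with $h(J)<h(I)$. Choose $R\ge1$ so that all points $c_I$ and $c_{IJ}$ have Euclidean norm at most $R-1$. For $0<\eta\le1$, define

$$\varphi_I(x)=\ell_I(x)+\eta\Big(h(I)+\frac{\|x-p_I\|_2^2}{8R^2}\Big),\qquad \varphi_*(x)=\pi(x)+\|x\|_2^2-R^2.$$

Let $G_0$ be the maximum of all these functions. Let $G$ be its convolution with a smooth even probability density supported in the ball of radius $\rho\le1/2$. Both $G_0$ and $G$ are strongly convex with modulus $\mu=\eta/(4R^2)$. Set

$$F(x,y)=G(x)-\mathbf 1^Ty+\varepsilon\,y^T(Qy+Sx+d).$$

We choose $\eta$, then $\rho$, then $\varepsilon$ sufficiently small. There are finitely many functions $h$, so these choices can be made independently of $h$.

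The Hessian of $F$ dominates the constant matrix

$$\begin{bmatrix}\mu\,\mathrm{Id}&\varepsilon S^T\\ \varepsilon S&2\varepsilon Q\end{bmatrix},$$

which is positive definite for small $\varepsilon>0$. The last term of $F$ equals $\varepsilon y^T\gamma$, so it vanishes on the induced region. By Lemma 5.3,

$$F(x,y(x))=G(x)-\ell_I(x),\qquad x\in X_I. \tag{6}$$

(i) We have $\varphi_I(p_I)=\pi(p_I)+\eta h(I)$. If $p_I=c_{IJ}$, then $h(J)\le h(I)-1$ and $\|p_I-p_J\|_2\le2R$, so

$$\varphi_J(p_I)\le\varphi_I(p_I)-\eta/2.$$

As $\eta\to0$, each of the remaining functions tends at $p_I$ to a value strictly below $\pi(p_I)$. Hence, for small $\eta$ and $\rho$, we have $G_0=\varphi_I$ within distance $2\rho$ of $p_I$.

The $\varphi_I$ are quadratics with a common Hessian. Therefore $G=\varphi_I+\eta_0$ near $p_I$, with a constant $\eta_0$ that depends neither on $I$ nor on $h$. The strongly convex function $G-\ell_I$ thus has zero gradient at $p_I\in X_I$. By (6),

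$$u_I=(p_I,y(p_I)),\qquad v(I)=\eta h(I)+\eta_0. \tag{7}$$

(ii) A local minimum equals $u_I$ for some $I$. If $p_I=c_{IJ}$, then $u_I\in P_J$ and $v(J)<v(I)$, contrary to Lemma 2.1. So $p_I=c_I$, and $I$ is a local minimum of $h$.

(iii) The values of $h$ at $I$ and its neighbors determine $p_I$ and $\varphi_I$. By (7), they suffice for a call that names $I$. A call at $(x,y)$ requires only the restriction of $G_0$ to the ball of radius $2\rho$ about $x$.

For small $\eta$, we have $G_0=\varphi_*$ at all points of norm at least $R+1$. So no value of $h$ is needed when $\|x\|_2\ge R+2$.

For $\|x\|_2\le R+2$, list the numbers $\ell_I(x)$ in decreasing order. We may assume that $|V|>2^n$. By Theorem 2.1(i) and Lemma 5.3, the number in position $2^n+1$ is strictly below $\pi(x)$. This gap is continuous in $x$, so it has a positive lower bound on the ball. For small $\eta$ and $\rho$, only $\varphi_*$ and the first $2^n$ functions $\varphi_I$ in the list can attain the maximum within distance $2\rho$ of $x$. The list does not depend on $h$, so $2^n(\Delta+1)$ values suffice. □

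**5.3. Search on the Cube and on the Grid.** For completeness, we prove the two graph bounds in the form that we need; see Refs. 9–12 for their origin. A query reads one value of $h$. At the cost of one more query, we assume that an algorithm queries the vertex that it returns.

**Lemma 5.4.** Let $N=2^l$. A deterministic algorithm that finds a local minimum of every integer function $h$ on the $l$-cube with $|h|\le N^2$ makes at least $N/(l+1)$ queries in the worst case.

**Proof.** The adversary keeps a connected set $U$ of vertices without assigned values, initially the whole cube. Let $a$ be the $t$th queried vertex that belongs to the current $U$. It receives the value $-tN$. A largest component of $U\setminus\{a\}$ becomes the new $U$. Each vertex of the other components receives $-tN$ plus its distance from $a$ in the old $U$.

Every such vertex has a lower neighbor. If the new $U$ is nonempty, then $a$ has a neighbor in it, and all later values are below $-tN$. So the algorithm cannot stop before $U$ is empty.

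Suppose that this takes $q$ queries in $U$. The other $N-q$ vertices lie in discarded components, each of size at most $N/2$. By the edge isoperimetric inequality (Ref. 19), a set of at most $N/2$ vertices of the cube has at least as many outgoing edges as vertices. All outgoing edges of the discarded components end at the $q$ queried vertices. Hence $ql\ge N-q$. □

**Lemma 5.5.** On a planar grid with both sides at least $2^k$, a randomized algorithm needs $\Omega(2^k/k^3)$ queries to find a local minimum, even for a fixed finite family of integer functions.

**Proof.** For every dyadic interval $E=\{a2^j,\dots,(a+1)2^j-1\}$ with $0\le j<k$, draw $\zeta_E$ independently and uniformly from $[0,1]$. Put

$$Z_0=0,\qquad Z_{t+1}=Z_t+\sum_{E\ni t}\zeta_E,\qquad T=\lfloor2^k/(k+1)\rfloor.$$

Consider the path that starts at $(0,0)$ and, in each column $t<T$, climbs from $\lfloor Z_t\rfloor$ to $\lfloor Z_{t+1}\rfloor$ and then moves one step to the right. It ends at $(T,\lfloor Z_T\rfloor)$, inside the grid. Let $h(t,i)=-(t+i)$ on the path and $h(t,i)=t+i$ elsewhere. The endpoint is the only local minimum, and a query reveals only whether it hits the path. By averaging, it suffices to consider a deterministic algorithm that makes $q$ queries, all in columns at most $T$, and succeeds with probability at least $2/3$.

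Suppose that all $\zeta_E$ with $\min E\le\tau$ are disclosed. They determine the path up to column $\tau$. A hit at $(t,i)$, where $t=\tau+g$, requires $i-k\le Z_t<i+1$. If $g\ge2$, the set $\{\tau+1,\dots,t-1\}$ contains a dyadic interval $E$ with $|E|\ge g/4$, which contributes the independent term $|E|\zeta_E$ to $Z_t$. Given the disclosed variables, the hit therefore has probability at most $c/g$, where $c=4(k+1)$. This bound is trivial for $g=1$.

We help the algorithm by disclosing these variables for a growing $\tau$, initially zero. After a hit in a column $t>\tau$, we set $\tau=t$. After every query, we also increase $\tau$ by unit steps for as long as

$$\sum_{j:\,t_j>\tau}\frac{c}{t_j-\tau}>\frac12, \tag{8}$$

where the $t_j$ are the columns of the queries made so far.

Before each query, the undisclosed variables have their original distribution, conditioned on the event that the earlier queries beyond $\tau$ miss. Since (8) fails, this event has probability at least $1/2$. A query at distance $g$ thus hits with probability at most $2c/g$, and the expected advance of $\tau$ caused by a hit is at most $2c$.

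With all $q$ queries included, the sum over $\tau$ of the left-hand side of (8) is at most $cq(k+1)$. Hence there are at most $2cq(k+1)$ unit steps. The final $\tau$ has expectation at most $2cq(k+2)$, and it equals $T$ in case of success. Therefore $2T/3\le2cq(k+2)$. □

**Theorem 5.2.** Let $l\ge4$. The following worst-case bounds hold for oracle algorithms, even on regular standard programs with strongly convex $C^\infty$ functions $F$.

(i) For $n\ge1$, finding a global minimum requires $\Omega(2^l)$ calls, even with randomization.

(ii) For $n\ge2$, finding a local minimum requires $\Omega(2^{l/2}/l^3)$ calls, even with randomization.

(iii) For $n\ge3$, finding a local minimum deterministically requires $\Omega(2^l/l^2)$ calls.

**Proof.** Additional upper variables can be introduced through a sum of their squares in $F$. So it suffices to treat $n=1,2,3$, respectively. Apply Theorem 5.1 to the three programs of Lemma 5.2.

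For (i), let $h$ equal $-1$ at one unknown vertex of the path and zero elsewhere. The global minimum identifies that vertex, which requires $\Omega(2^l)$ queries. Each call costs at most 6 queries.

For (ii), each call costs at most 20 queries, and Lemma 5.5 applies with $k=\lfloor l/2\rfloor$.

For (iii), each call costs at most $8(l+1)$ queries, and Lemma 5.4 applies. □

Theorems 3.1, 4.1, and 5.2, together with the enumeration of all pieces, establish Table 1.

## 6. Finding a Local Minimum Is PLS-Complete with Two Upper Variables

A quadratic $F$ is determined by a single oracle call, so its difficulty must be measured by running time. The class PLS (Ref. 7) consists of the local search problems in which an initial solution, the cost of a solution, and a better neighbor, if one exists, can be computed in polynomial time. We use its standard complete problem: given $N=2^\nu\ge2$ and Boolean circuits for two maps

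$$\operatorname{succ},\ \operatorname{cost}:\{0,\dots,N-1\}\to\{0,\dots,N-1\},$$

find $a$ such that

$$\operatorname{cost}(\operatorname{succ}(a))\ge\operatorname{cost}(a). \tag{9}$$

Regularity is treated as a promise on the input.

**Theorem 6.1.** Finding a local minimum of a regular problem BP, with rational data, quadratic $F$, and a given feasible point, is PLS-complete. For every fixed $\varepsilon>0$, hardness holds under all of the following restrictions: $n=2$; the only constraints are bounds on $x$ and $y\ge0$; the Hessian of $F$ is the identity; and $\|Q-\mathrm{Id}\|_\infty\le\varepsilon$.

**Proof.** Membership follows from Theorem 2.1(ii), because the values $v(I)$ and the neighbors in $\Gamma$ are computable in polynomial time.

For hardness, we build a function on $[0,N]^2$ from affine operations and gates $a\mapsto a^+$. We use the identities

$$|a|=2a^+-a,\qquad \min\{a,a'\}=a-(a-a')^+. \tag{10}$$

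For $t\in[0,N]$, put $t_0=t$ and $t_j=|t_{j-1}-2^{\nu-j}|$ for $j=1,\dots,\nu+1$. The map $t\mapsto t_\nu$ sends each interval between consecutive integers isometrically onto $[0,1]$. So $D(t)=t_{\nu+1}$ is the distance from $t$ to $\mathbb Z+1/2$.

Next, let

$$\chi(a)=\tfrac12\big((8a+1)^+-(8a-1)^+\big).$$

This function takes values in $[0,1]$. It equals 0 for $a\le-1/4$ and 1 for $a\ge1/4$. When $D(t)\le1/4$, the numbers

$$\beta_j=\chi\Big(t-2^j-\sum_{i>j}2^i\beta_i\Big),\qquad j=\nu-1,\dots,0,$$

are the binary digits of $\lfloor t\rfloor$. The NAND of two bits $a,a'$ is $\chi(3/2-a-a')$. Simulating the two circuits gives functions $\hat s,\hat c:[0,N]\to[0,N-1]$ such that

$$\hat s(t)=\operatorname{succ}(\lfloor t\rfloor),\qquad \hat c(t)=\operatorname{cost}(\lfloor t\rfloor),\qquad\text{if }D(t)\le1/4.$$

For such $t$, every gate used in $t_\nu$, $\hat s$, or $\hat c$ has an argument of absolute value at least $1/4$.

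With $L=64N^2$, define

$$
\begin{aligned}
\psi_1(x)&=2N\hat c(x_1)+LD(x_1)+|x_2-\hat s(x_1)-1/2|,\\
\psi_2(x)&=2N\hat c(x_2)+LD(x_2)+|x_1-\hat s(x_2)-1/2|,\\
\psi_3(x)&=8N^2+|x_1-1/2|,
\end{aligned}
$$

and let $\psi=\min\{\psi_1,\psi_2,\psi_3\}$. The arguments of all gates form a triangular system (3) of polynomial size, and $\psi$ is an affine function of $(x,w^+)$.

Apply Lemma 5.1 with the box $[0,N]^2$ and $\delta\le\min\{\varepsilon,1/3\}$, and constrain $x$ to this box. Replacing $w^+$ by $\Theta^{-1}y$ in $\psi$ gives an affine function $\tilde\psi(x,y)$. Set

$$F(x,y)=\delta^{-1}\tilde\psi(x,y)+\tfrac12\|x\|_2^2+\tfrac12\|y\|_2^2.$$

The program is regular and has the stated form.

We now describe the effect of the errors in (4). A gate with argument $a$ returns $(a+e)^+$. The two expressions in (10) thus become $|a+e|+e$ and $\min\{a,a'-e\}$. Consequently,

$$\delta F(x,y(x))=\min\{\Phi_1(x),\Phi_2(x),\Phi_3(x)\},$$

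where each $\Phi_j$ is the perturbed $\psi_j$, plus errors from the minimum gates, plus $\delta$ times the quadratic part of $F$.

Put $\kappa=1/(4L)$, and call a function small if its absolute value and its Lipschitz constant are at most $\kappa$. For a suitable $\delta$ of polynomial length, the following statements hold.

(a) On the box, $|\Phi_j-\psi_j|\le\kappa$ for $j=1,2,3$.

(b) On the box, $\Phi_3=8N^2+|x_1-1/2+g_1|+g_2$, where $g_1,g_2$ are small.

(c) Near a point with $D(x_1)<1/4$ and $a=\lfloor x_1\rfloor$, there are small $g_3,g_4,g_5$ such that

$$\Phi_1=2N\operatorname{cost}(a)+L|x_1-a-1/2+g_3|+|x_2-\operatorname{succ}(a)-1/2+g_4|+g_5.$$

To justify them, note that errors are amplified by at most $\Omega$ inside the system, and by fixed coefficients in the outputs. On the box, $y(x)$ and its Lipschitz constant have bounds of polynomial length that do not depend on $\delta$. This gives (a) and (b). In (c), the gates used in $t_\nu$, $\hat s$, and $\hat c$ have exact arguments of absolute value at least $1/4$. Once $\Omega\delta<1/4$, their perturbed arguments have the same signs, so they act linearly. Their outputs then differ locally from the exact ones by fixed linear combinations of the $e_j$. All resulting bounds have the form $2^P\delta$, where $P$ is polynomial in the size of the circuits and independent of $\delta$.

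Let $x$ be a local minimum of the program, and let $\Phi_j$ attain the minimum of the three functions at $x$. Then $x$ is also a local minimum of $\Phi_j$ on the box.

Suppose that $j=3$. The absolute value in (b) must vanish, for otherwise a feasible change of $x_1$ decreases $\Phi_3$ at a rate of at least $1-2\kappa$. Hence $D(x_1)\le\kappa$, and

$$\psi_1(x)\le2N(N-1)+1/4+N\le2N^2.$$

By (a), $\Phi_1(x)<\Phi_3(x)$, which is a contradiction.

Suppose that $j=1$. By (a),

$$LD(x_1)\le\psi_1(x)\le\psi_3(x)+2\kappa<16N^2,$$

so $D(x_1)<1/4$ and (c) applies. If the first absolute value in (c) is nonzero, a change of $x_1$ decreases $\Phi_1$ at a rate of at least $L(1-\kappa)-2\kappa>0$. If the second is nonzero, a change of $x_2$ decreases it at a rate of at least $1-(L+2)\kappa>0$. These changes are feasible, because $a+1/2$ and $\operatorname{succ}(a)+1/2$ lie in $[1/2,N-1/2]$.

Thus both absolute values vanish, and $x_2$ is within $\kappa$ of $\operatorname{succ}(a)+1/2$. It follows that

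$$2N\operatorname{cost}(a)-\kappa\le\Phi_1(x)\le\Phi_2(x)\le2N\operatorname{cost}(\operatorname{succ}(a))+1/4+N+\kappa.$$

Since the costs are integers, $a=\lfloor x_1\rfloor$ satisfies (9). The case $j=2$ is symmetric and gives the solution $\lfloor x_2\rfloor$. □

The numbers in these instances have polynomial length, but not polynomial magnitude. The same construction applies to the linear case.

**Corollary 6.1.** Finding a local minimum of a linear bilevel program is PLS-hard, even with two upper variables, only bounds at the upper level, a unique lower level solution for every $x$, and a nondegenerate constraint polyhedron in $(x,y)$.

**Proof.** With the triangular system of the preceding proof and a small vector $\xi$, use the lower level problem

$$\min_y\ \sum_j(8\omega)^{-j}y_j,\qquad\text{s.t.}\quad y\ge0,\quad y\ge r(x)+\xi+Wy.$$

Let $y^*$ solve $y^*=(r(x)+\xi+Wy^*)^+$. For a feasible $y$, put $s=y-(r(x)+\xi+Wy)^+\ge0$. Induction on $k$ gives

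$$|y_k-y_k^*-s_k|\le\sum_{j<k}(2\omega)^{k-j}s_j.$$

The cost of $y$ therefore exceeds that of $y^*$ by at least $\frac23\sum_j(8\omega)^{-j}s_j$. So $y^*$ is the unique solution, and it realizes (4) with the constant error $e=\xi$.

Take $\psi$, with $y$ in place of $w^+$, as the upper level function. The preceding proof applies without the quadratic term. Finally, a linear dependence among active constraints must involve a row containing a component of $\xi$. It therefore places $\xi$ in one of finitely many hyperplanes, which are avoided as in Lemma 5.1. □

For the restricted programs of Theorem 6.1, the case $n=1$ is solvable in polynomial time. The cells are then intervals whose endpoints have polynomial length. Choose an equally spaced grid, with a mesh of polynomial length, that is finer than every cell. Bisection finds a grid point that is no worse than its neighbors. The interval spanned by these at most three points contains a local minimum, and its cell contains one of them. Solving the corresponding piece problems and applying Lemma 2.1 identifies it.

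## 7. Conclusions

For regular bilevel programs with a strictly convex quadratic lower level and a strongly convex upper level function, we have determined the oracle complexity of local and global minimization, up to factors polynomial in $l$. Random sampling followed by descent is optimal in this sense for every $n\ge2$. Its bound on oracle calls is unaffected by degeneracy and by upper level constraints in both variables. Deterministic methods match it for $n=2$, while for $n\ge3$ they can improve on enumeration only by a polynomial factor.

Three questions remain open. First, for quadratic $F$ we have proved PLS-completeness, but not that the exponent $l/2$ is the best possible for running time. Second, our oracle lower bounds do not control the condition number of $F$, and well-conditioned functions may admit a smaller exponent. Third, for programs that are not regular, the local optimality test at the first iterate is the only part of the algorithm for which we have no time bound below enumeration.
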